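# A Proof of Asymptotic Optimality for a Class of Ant Colony Optimization Algorithms with 3-opt on Random Euclidean Instances

Claude

*Autonomous unpublished manuscript*

Abstract—**We bound the time that ant colony optimization needs to find nearly optimal traveling salesman tours. The $n$ cities are uniformly distributed in a square of area about $n$, and distances are rounded up to multiples of $1/\ln n$ (finer resolutions are also treated). The algorithms use the global best update, inverse squared distances as heuristic information, no candidate lists, and a 3-opt descent that picks improving moves uniformly at random. With probability tending to 1 over the instance, $\mathcal{MAX}$–$\mathcal{MIN}$ Ant System with $\tau_{max}/\tau_{min}=n\ln n$ comes within any fixed factor $1+\epsilon$ of the optimum in $n(\ln n)^{O(1/\epsilon^7)}$ expected iterations, and within a factor $1+o(1)$ in $n^{1+o(1)}$ expected iterations. With the customary ratio $2n$, and for Ant Colony System, a factor $1+o(1)$ is reached in polynomial expected time.**

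Keywords: Ant colony optimization, convergence speed, traveling salesman problem, local search, approximation schemes.

## I. Introduction

Ant colony optimization (ACO) builds solutions by random walks that are biased by pheromone trails. It is best known for its results on the traveling salesman problem (TSP), where Ant Colony System (ACS) [5] and $\mathcal{MAX}$–$\mathcal{MIN}$ Ant System ($\mathcal{MM}$AS) [15], combined with 3-opt, return tours very close to the optimum.

Stützle and Dorigo [14] proved that both algorithms find an optimal solution with probability tending to 1. They also noted what their proof leaves unexplained: it gives no useful time bound, its estimate is best when all trails are equal, and it is indifferent to local search. Running times have since been obtained for several simpler problems (see [10] and its references). For random TSP instances, Kötzing et al. [8] showed that variants of $\mathcal{MM}$AS imitate 2-opt steps and reach a constant-factor approximation in polynomial time. Outside ACO, Cohen-Addad and Mathieu [4] obtained a factor $1+\epsilon$ from local search with exchanges of $O(1/\epsilon^2)$ edges, but the exponent of their running time grows with $1/\epsilon$. Fast algorithms with a factor $1+o(1)$ exist [1], [7], and they rely on a geometric dissection.

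Here we prove that $\mathcal{MM}$AS and ACS, which contain no dissection, also reach a factor $1+o(1)$ in polynomial expected time. For $\mathcal{MM}$AS with a suitable trail ratio and distance resolution, $n^{1+o(1)}$ iterations suffice. These results concern uniformly random cities with rounded distances. They require the global best update, $\alpha=1$, $\beta=2$, no candidate lists, and a full 3-opt descent with random choice of moves.

The proof rests on an interaction between ants and local search. After one departure from the best tour, an ant can reverse many consecutive pieces of that tour, because it keeps arriving at cities where no strong trail is available. The excess length of these reversals then lets a strictly improving 3-opt descent rebuild a whole region.

Section II defines the instances and a class of algorithms, and Section III proves the time bound. Section IV discusses its scope and its relation to earlier work. Section V applies it to $\mathcal{MM}$AS and ACS, and Section VI concludes.

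## II. The problem and the algorithm

Let $n$ cities be drawn independently and uniformly from the square $Q=[0,\lceil\sqrt n\,\rceil]^2$, and write $|xy|$ for Euclidean distance. Implementations normally work with integer distances. Accordingly, we fix a resolution $0<\Delta=\Delta(n)\le 1/\ln n$ and use the metric

$$d(x,y)=\Delta\lceil |xy|/\Delta\rceil .$$

Lengths refer to $d$ unless they are called Euclidean. The length of a tour $T$ is $f(T)$, an optimal tour is denoted by $s^*$, and the best tour found so far by $\hat s$.

A *3-opt move* replaces at most three edges of a tour so as to give another tour. Its *gain* is the decrease of $f$, and it is *improving* if the gain is positive. A tour without improving moves is *3-optimal*. Every ant's tour is passed to the following procedure.

```
DESCENT
• While the tour has an improving 3-opt move:
    apply one such move, chosen uniformly at random
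```

To describe the construction step, fix a number $r\ge n$. Put $\omega(x,y)=r\,d(x,y)^{-2}$ if $\{x,y\}\in\hat s$, and $\omega(x,y)=d(x,y)^{-2}$ otherwise. For an ant at $x$ and an unvisited city $y$, define the *odds* against $y$ as

$$\phi(x,y)=\sum_{z\ne y,\ z\text{ unvisited}}\frac{\omega(x,z)}{\omega(x,y)} .$$

The usual rule chooses $y$ with probability proportional to $\tau(x,y)^\alpha d(x,y)^{-\beta}$. If $\alpha=1$, $\beta=2$, and the trails on $\hat s$ are $r$ times all others, this probability equals $1/(1+\phi(x,y))$.

For $t_0,\gamma\ge1$, the class $\mathrm{ACO}_{gb,3opt}(r,t_0,\gamma)$ consists of the algorithms with the following three properties.

- **(A)** Initially $\hat s$ is any 3-optimal tour. At the end of an iteration, it is replaced by the best output of DESCENT if that output is strictly shorter.
- **(B)** Each iteration is *settled* or *unsettled*, as determined by the history before it starts. In a settled iteration the first ant starts at a uniformly random city. Given the past, it moves from $x$ to any unvisited $y$ with probability at least $1/(1+\gamma\phi(x,y))$.
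- **(C)** Given the history up to the moment when a tour becomes $\hat s$, the expected number of unsettled iterations before it is replaced is at most $t_0$.

## III. Convergence proof

We first collect properties of typical instances. We then show that a tour which is too long can be improved inside many small boxes, and that one ant followed by one descent can improve any one of them. The time bound, Theorem 1, follows.

Throughout, $C$ is a positive constant that depends at most on $\gamma$ and may change from line to line. We assume that $n$ exceeds a threshold depending only on $\gamma$.

### A. Typical instances

The first observation is of the kind used in [3].

**Proposition 1:** Let $(u,u')$ and $(v,v')$ be two edges of an oriented tour whose directions differ by at most $60^\circ$. Suppose that

$$G=\min\{|uu'|,|vv'|\}-2|uv|-2\Delta>0 .$$

Then replacing them by $\{u,v\}$ and $\{u',v'\}$ is a move with gain at least $G$, and $|u'v'|\le|uv|+\max\{|uu'|,|vv'|\}$.

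*Proof:* Since $G>0$, the edges have no common end, so the exchange gives a tour. The difference of the vectors $u'-u$ and $v'-v$ is no longer than the longer of them. This gives the bound on $|u'v'|$. Rounding adds less than $2\Delta$ to the new edges, and the bound on the gain follows. ∎

Divide $Q$ into unit *cells*. Call a cell a *knot* if it contains exactly 13 cities, all within $1/20$ of its center, and any three distinct ones satisfy $|xy|+|yz|-|xz|\ge\kappa$. The constant $0<\kappa<1/100$ is chosen so that 13 uniform points of a cell have these properties with positive probability.

A pair of cities $\{x,y\}$ is *blocked* if $|xy|\ge80/\kappa$ and both the second and the fourth fifth of the segment $xy$ meet a knot.

**Proposition 2:** Let a tour contain a blocked edge $\{x,y\}$, and let $K$ be a knot meeting its second or fourth fifth. Then there is a move with gain at least $\kappa/2$ that lengthens the longest edge by at most 1. It removes at least one edge with an end in $K$, and apart from such edges it removes at most $\{x,y\}$.

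*Proof:* Suppose that seven cities of $K$ have outgoing edges of Euclidean length above $1/4$. Two of these edges have directions within $60^\circ$. Proposition 1 gives a suitable move, with gain at least $1/4-1/5-2\Delta$. The same applies to incoming edges.

Otherwise some city $u$ of $K$ has both tour neighbors within $1/4$, hence in $K$. Removing $u$ saves Euclidean length at least $\kappa$. The city $u$ lies within $\sqrt2$ of the line $xy$, and its projection is at least $|xy|/10$ from either end. Inserting it between $x$ and $y$ therefore costs at most $20/|xy|\le\kappa/4$. The gain is at least $3\kappa/4-3\Delta$, and the new edges are shorter than $\{x,y\}$. ∎

Let $L(x)$ be the maximum of 1 and the distances $d(x,y)$ over unblocked pairs $\{x,y\}$. By Proposition 2, every edge at $x$ in a 3-optimal tour has length at most $L(x)$. For a cell $c$ put $W(c)=\sum_{x\in c}L(x)$. Let $\Lambda=C_0\ln n$ for a sufficiently large absolute constant $C_0$.

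**Proposition 3:** With probability $1-o(1)$ the instance is *typical*, meaning that all of the following hold with an absolute constant $C$.

- (P1) Every disc of radius $\lambda\ge1$ contains at most $C(\lambda^2+\ln n)$ cities.
- (P2) $L(x)\le\Lambda$ for every city $x$.
- (P3) $\sum_cW(c)^2\le Cn$.
- (P4) Every 3-optimal tour $T$ satisfies
$$\sum_xL(x)^2\sum_{y\ne x,\ \{x,y\}\notin T}d(x,y)^{-2}\le Cn\ln n .$$
- (P5) The sum of $1/|xy|$ over pairs with $|xy|\le1$ is at most $n\ln n$.
- (P6) $f(s^*)\ge n/C$.

*Proof:* By Chernoff's bound, a square of $j\times j$ cells contains more than $6j^2+6\ln n$ cities with probability at most $n^{-4}$. A union bound gives (P1). The sum in (P5) has expectation $O(n)$, so Markov's inequality applies. Property (P6) follows from the theorem of [2] that the optimal Euclidean length for $n$ uniform points in the unit square, divided by $\sqrt n$, converges almost surely to a positive constant.

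*Properties (P2) and (P3).* Given the positions of $x$, $y$ and at most one further city, we claim that

$$P(\{x,y\}\text{ is unblocked})\le Ce^{-|xy|/C}.\tag{1}$$

Each fifth of the segment meets at least $|xy|/10-3$ cells that contain none of the given cities. Reveal that many cells, one at a time. While at least $n/2$ cities remain unrevealed, the next cell is a knot with probability bounded away from zero. The probability that $O(\sqrt n)$ cells hold at least $n/2-3$ cities is below $e^{-n}$. This proves (1), and a union bound gives (P2).

Integrating (1) over $y$ and summing over the cities shows that

$$E[L(x)^2\mid\text{positions of }x,x']\le C\quad\text{whenever }|xx'|\le2 .\tag{2}$$

The expected number of pairs sharing a cell is $O(n)$, so $E\sum_cW(c)^2\le Cn$.

Define $W'(c)\le W(c)$ by ignoring pairs longer than $\Lambda$ and truncating the result at $\Lambda^3$. Under (P1) and (P2) we have $W'=W$. Since $W'(c)$ depends only on the cities within $\Lambda+4$ of $c$, moving one city changes $\sum_cW'(c)^2$ by $O(\Lambda^8)$. The bounded differences inequality [12] shows that this sum exceeds its mean by $n$ with probability $o(1)$. This gives (P3).

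*Property (P4).* Summing (P1) over dyadic annuli gives

$$\sum_{y:\,|xy|\ge1}d(x,y)^{-2}\le C\ln n\quad\text{for every }x.\tag{3}$$

By (P3), pairs with $|xy|\ge1$ thus contribute at most $Cn\ln n$. Put $\delta=\Lambda^{-11}$. By (2), the sum of $L(x)^2|xy|^{-2}$ over all pairs with $\delta\le|xy|<1$ has expectation $O(n\ln\ln n)$.

Now let $|xy|<\delta$ and $\{x,y\}\notin T$, and let $u,v$ be the neighbors of $x$ in $T$. Inserting $x$ next to $y$ costs at most $2d(x,y)$. Hence 3-optimality and (P2) imply

$$|ux|+|xv|-|uv|\le3d(x,y),\qquad|uv|\le2\Lambda .$$

The contribution of these pairs is therefore at most the sum of $\Lambda^2d(x,y)^{-2}$ over all quadruples of distinct cities that satisfy these inequalities and $|xy|<\delta$. This sum does not depend on $T$. For fixed $u$, $v$ and $y-x$, the city $x$ must lie in an ellipse of area $O(\Lambda^{3/2}d(x,y)^{1/2})$. The expectation of the sum is thus at most

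$$C\Lambda^2\cdot n\Lambda^2\cdot\Lambda^{3/2}\int_0^\delta z^{-3/2}\,z\,dz=O(n).$$

Markov's inequality for the last two contributions completes the proof. ∎

From now on the instance is typical. By (P2) and (P3), a 3-optimal tour has edges of length at most $\Lambda$, and the sum of their squared lengths is at most $Cn$. Its total length is also at most $Cn$.

**Proposition 4:** If all edges of a tour have length at most $\lambda$, where $\lambda\ge\Lambda$, then any given edge is removed by at most $C\lambda^4$ improving moves.

*Proof:* The removed and added edges decompose into alternating closed trails of at least four edges each. There are at most six edges, so they form a single trail. For an improving move its length is at most $6\lambda$. By (P1) there are $O(\lambda^2)$ choices for each further removed edge, and there are $O(1)$ ways to reconnect. ∎

### B. Boxes in which the tour is too long

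Fix $\epsilon$ with $(\ln n)^{-1/8}\le\epsilon\le1$ and a sufficiently large absolute constant $C_1$. Put

$$b=\lceil C_1\epsilon^{-7/6}\rceil,\qquad R_i=2\Lambda\cdot5^i,\qquad R=R_{5b^3}.$$

Then $b^3=o(\Lambda)$, $R=n^{o(1)}$, and

$$R^{b^3}\le(\ln n)^{C/\epsilon^7}.\tag{4}$$

A city is *cramped* if another city lies within Euclidean distance $R^{-4}$. By (P5) there are at most $2nR^{-4}\ln n$ cramped cities. By (P1) and (3), every other city satisfies

$$Z(x):=\sum_{y\ne x}d(x,y)^{-2}\le R^{10}.\tag{5}$$

Fix an oriented 3-optimal tour $T$. Cover $Q$ by a grid of $b\times b$ *boxes* aligned with the cells. For a box $B$ we use the following notation.

- $N_B$ is the number of its cities.
- $H_B$ is the Euclidean length of a shortest tour through these cities.
- $I_B$ is the total length of the edges of $T$ with both ends in $B$.
- $W_B=\sum_{c\subseteq B}W(c)$, so that $W_B\ge\max\{N_B,I_B\}$.
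- $U_B=4b+2\sum_e(1+d(e))$, summed over the edges of $T$ with exactly one end in $B$.

The *surplus* of $B$ is

$$\sigma_B=I_B-H_B-N_B\Delta-31U_B\ln b .$$

Call $B$ *ripe* if $\sigma_B\ge1$, $W_B\le b^3$, and no cramped city lies within distance $R$ of its center.

**Proposition 5:** If $f(T)>(1+\epsilon)f(s^*)$, the grid can be placed so that at least $n/b^4$ boxes are ripe.

*Proof:* Choose one of the $b^2$ integer shifts of the grid at random. An edge $e$ joins different boxes with probability at most $2(1+d(e))/b$. Hence for some shift the sum of $1+d(e)$ over such edges is at most $Cn/b$. There are at most $2n/b^2$ boxes, so

$$\sum_BU_B\le Cn/b,\qquad\sum_BI_B\ge f(T)-Cn/b .$$

Karp [7] proved that a shortest Euclidean tour through the cities of a rectangle exceeds the part of the optimal Euclidean tour inside that rectangle by at most $3/2$ times the perimeter. Thus $\sum_BH_B\le f(s^*)+12n/b$. Since $\Delta\le1/b$,

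$$\sum_B\sigma_B\ge f(T)-f(s^*)-Cn(\ln b)/b .$$

We bound the contribution of the boxes that are not ripe. Those with $\sigma_B<1$ contribute at most $2n/b^2$. Those with $W_B>b^3$ contribute at most

$$b^{-3}\sum_BW_B^2\le b^{-1}\sum_cW(c)^2\le Cn/b,$$

by the Cauchy–Schwarz inequality and (P3). The remaining ones are near a cramped city. There are at most $CnR^{-2}\ln n$ of them, each with surplus at most $b^3$, so they contribute at most $n/b$.

By (P6), the ripe boxes have total surplus at least $\epsilon n/C-Cn(\ln b)/b$. Since $(\ln b)/b\le7b^{-6/7}$, this is at least $n/b$ when $C_1$ is large. Each ripe box has surplus at most $b^3$. ∎

### C. Improving one box

Fix a ripe box $B$ and write $U=U_B$. A city of $B$ is a *port* if one of its neighbors in $T$ is outside $B$, and is *interior* otherwise. In any tour, an edge joining two ports is a *chord*. Let $Y(S)$ be the total length of the chords of a tour $S$.

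**Proposition 6:** If $Y(S)>30U\ln b$, then some move replaces two chords of $S$ by two chords and gains at least 1.

*Proof:* Suppose there is no such move. The ports lie on a closed curve of Euclidean length at most $U$, namely the boundary of $B$ with a detour to each port along an edge of $T$ that leaves $B$. There are at most $U$ ports, hence at most $U$ chords, each of Euclidean length at most $2b$.

Orient $S$ and divide the directions into six sectors of $60^\circ$. Let $4\le\lambda\le2b$. By Proposition 1, two chords in one sector with Euclidean length at least $\lambda$ have starting points at least $\lambda/4$ apart. So there are at most $24U/\lambda$ chords of Euclidean length at least $\lambda$. Therefore

$$Y(S)\le5U+\int_4^{2b}\frac{24U}{\lambda}\,d\lambda\le30U\ln b,$$

a contradiction. ∎

The box has an interior city. Otherwise $Y(T)=I_B>30U\ln b$, and $T$ would not be 3-optimal. Number the interior cities $u_1,\dots,u_k$ in their order on a shortest Euclidean tour through the cities of $B$. Note that $k\le b^3$.

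Choose a port $v$ whose successor in $T$ is interior. For $i=k,\dots,1$, remove $u_i$ from the tour and reinsert it directly after $v$. These $k$ *relocations* change only edges with both ends in $B$, and they need not be improving. Call the resulting tour $T_B$.

Inside $B$, the tour $T_B$ consists of chords and of one path from $v$ through $u_1,\dots,u_k$ to a port. The chords shortcut paths of $T$, so $Y(T_B)\le I_B\le b^3$. The path has length at most $H_B+2\sqrt2\,b+N_B\Delta$. Since $2\sqrt2\,b\le U\ln b$,

$$f(T_B)-Y(T_B)+30U\ln b\le f(T)-\sigma_B\le f(T)-1 .\tag{6}$$

It remains to shorten the chords. Exchanging chords alters the order in which distant parts of the tour are visited, and this can enable many improving moves far from $B$. The next proof allows those moves to happen.

**Proposition 7:** With probability at least $\Lambda^{-Cb^3}$, DESCENT started from $T_B$ returns a tour of length at most $f(T)-1$.

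*Proof:* Call an edge *long* if its length exceeds $\Lambda$. The tour $T_B$ has no long edge. By (P2) a long edge is blocked. Knots meeting its second and fourth fifths are more than $2b$ apart, so one of them lies outside $B$. We divide the improving moves of the current tour into three kinds.

- A move is *good* if it is of the kind described in Proposition 6, or if Proposition 2 supplies it for a long edge and a knot outside $B$.
- Any other improving move is *bad* if it removes a chord or a long edge.
- The remaining improving moves are *neutral*.

Neither good nor neutral moves increase $f-Y$. Indeed, the moves of Proposition 6 decrease $f$ and $Y$ equally, and the others remove no chord. A neutral move creates only edges shorter than $3\Lambda$. A good move gains at least $\kappa/2$, and the edges it creates are no longer than $\Lambda$ or than the previous maximum plus 1.

Let $J=\lceil2b^3/\kappa\rceil\le\Lambda$. Observe the descent until $Y\le30U\ln b$ or $J$ good moves have been made. By Proposition 6 it cannot stop earlier. As long as no bad move has occurred, all edges have length at most $4\Lambda$.

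Suppose that at such a moment there are $h$ long edges. By Proposition 4 there are at most $C\Lambda^4(b^3+h)$ bad moves. There is at least one good move. Moreover, each long edge supplies a good move that removes an edge with an end within $5\Lambda$ of the ends of that long edge. By (P1), one move is supplied by at most $C\Lambda^2$ long edges. So there are at least $\max\{1,h/(C\Lambda^2)\}$ good moves.

Given that the next move is not neutral, it is therefore good with probability at least $\Lambda^{-7}$. With probability at least $\Lambda^{-7J}$ the observation ends without a bad move. At that time either $f\le f(T_B)-Y(T_B)+30U\ln b$, or $f\le f(T_B)-b^3\le f(T_B)-Y(T_B)$. In both cases (6) gives $f\le f(T)-1$. ∎

We next construct a tour from which improving moves lead to $T_B$. Write $\|x\|$ for the Euclidean distance from $x$ to the center of $B$. Let $D$ be the disc $\|x\|\le R$, and put $M=5k$.

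Follow $T$ from a city of $B$ until it first reaches a city with $\|x\|>R_M-\Lambda$. Such a city exists by (P1). Let $x_0$ be the last city of $B$ on the way, and let $y_0$ be its successor. For $1\le i\le M$, let $y_i$ be the first city after $x_0$ with $\|y_i\|>R_i-\Lambda$, and let $x_i$ be its predecessor.

We give $x_i$ and $y_i$ *level* $i$, and all cities of $B$ level 0. Edges of $T$ have length at most $\Lambda$. Hence cities of level 0 satisfy $\|x\|\le R_0$, and

$$4R_{i-1}\le\|x_i\|,\|y_i\|\le R_i\qquad(1\le i\le M).\tag{7}$$

Let the *block* $X_i$ be the path of $T$ from $y_{i-1}$ to $x_i$, and let $\bar X_i$ be its reversal. Each block has at least two cities and lies in $D\setminus B$. For a tour $S$ containing the path $x_0X_1\cdots X_My_M$, let $S^{(j)}$ be obtained by reversing each of $X_1,\dots,X_j$ in place. In particular, $T^{(M)}$ contains

$$x_0\,\bar X_1\,\bar X_2\cdots\bar X_M\,y_M .$$

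**Proposition 8:** With probability at least $R^{-7M}$, DESCENT started from $T^{(M)}$ passes through $T_B$.

*Proof:* Let one of the $k$ relocations turn $S$ into $S'$. Say that it takes $u$ from between $p$ and $p'$ and inserts it into the edge $\{v,v'\}$. All these cities are in $B$. We show that, for $5\le j\le M$, five improving moves lead from $S^{(j)}$ to $S'^{(j-5)}$.

Let $z$ be the city preceding $\bar X_{j-4}$ in $S^{(j)}$. Its level is at most $j-5$. The table is written for $j=5$; in general, add $j-5$ to every index.

| Move | Stretch from $z$ to $y_5$ | Stretch from $p$ to $p'$ | Edges removed | Edges added |
|---|---|---|---|---|
| start | $z\,\bar X_1\bar X_2\bar X_3\bar X_4\bar X_5\,y_5$ | $p\,u\,p'$ | | |
| 1 | $z\,\bar X_1\bar X_2X_4X_3X_5\,y_5$ | $p\,u\,p'$ | $y_3x_5,\ y_4y_5,\ y_1x_3$ | $x_5y_5,\ y_1y_3,\ x_3y_4$ |
| 2 | $z\,\bar X_1\bar X_2X_4X_5\,y_5$ | $p\,u\,X_3\,p'$ | $x_4y_2,\ x_3y_4,\ up'$ | $x_4y_4,\ uy_2,\ x_3p'$ |
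| 3 | $z\,\bar X_1\bar X_2\,u\,X_3X_4X_5\,y_5$ | $p\,p'$ | $x_3p',\ y_1y_3,\ pu$ | $x_3y_3,\ y_1u,\ pp'$ |
| 4 | $z\,X_1\,u\,X_2X_3X_4X_5\,y_5$ | $p\,p'$ | $y_0x_2,\ uy_2,\ zx_1$ | $x_2y_2,\ zy_0,\ x_1u$ |
| 5 | $z\,X_1X_2X_3X_4X_5\,y_5$ | as in $S'$ | $x_1u,\ uy_1,\ vv'$ | $x_1y_1,\ vu,\ uv'$ |

Moves 1 and 4 each reverse two consecutive segments. Moves 2, 3 and 5 transfer the segments $X_3$, $uX_3$ and $u$. All five are thus 3-opt moves.

For $i=j,\dots,j-4$ in turn, the move removes edges joining $x_i$ and $y_i$ to cities of lower level. It adds $\{x_i,y_i\}$ and two edges between cities of lower level. By (7) its gain is at least

$$2\cdot3R_{i-1}-\Lambda-2(2R_{i-1}+\Delta)>0 .$$

Applying this to the $k$ relocations gives $M$ improving moves from $T^{(M)}$ to $T_B$.

It remains to count the competing moves. Every tour on this path arises from $T$ by repositioning cities of $D$, and only edges with both ends in $D$ are changed. The cities outside $D$ therefore keep their neighbors and their cyclic order.

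Whether an exchange of edges gives a tour depends only on the cyclic order of the ends of the removed edges. An improving move that removes only edges with both ends outside $D$ would thus also improve $T$, which is impossible. So every improving move removes one of the $O(R^2)$ edges with an end in $D$. All edges have length at most $3R$, and Proposition 4 leaves at most $CR^6\le R^7$ improving moves at each step. ∎

**Proposition 9:** In a settled iteration with $\hat s=T$, the first ant builds $T^{(M)}$ with probability at least $r^{-1}n^{-Cn/r}R^{-CM}$.

*Proof:* With probability at least $1/2$, the ant starts outside $D$ at a city that is not cramped. We require it to follow $T$ forward to $x_0$, traverse $\bar X_1,\dots,\bar X_M$, and continue along $T$ from $y_M$. No city of $D$ is cramped, so (5) bounds the odds in the following $2M+2$ steps.

- At the first step, and at each $x_i$ with $i\ge1$, the required edge belongs to $T$. The odds are at most $\Lambda^2R^{10}$.
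- At $x_0$ the ant must jump to $x_1$. The odds are at most $r(3R)^2R^{10}$.
- At $y_{i-1}$, for $1\le i\le M$, it must jump to $x_{i+1}$, or to $y_M$ if $i=M$. Both neighbors of $y_{i-1}$ in $T$ have already been visited, so no competing edge carries the factor $r$. The odds are at most $(3R)^2R^{10}$.

By (B), these steps contribute a factor of at least $r^{-1}R^{-14(2M+2)}$.

In every other step, one neighbor in $T$ of the current city $x$ has been visited, and the ant must move to the other. The odds are at most

$$\frac{L(x)^2}{r}\sum_{y\ne x,\ \{x,y\}\notin T}d(x,y)^{-2}.$$

Since $1/(1+\gamma\phi)\ge e^{-\gamma\phi}$, property (P4) shows that these steps together contribute at least $\exp(-C(n\ln n)/r)$. ∎

### D. The time bound

**Theorem 1:** For every $\gamma\ge1$ there is a constant $C$ such that, with probability $1-o(1)$ over the random instance of Section II, the following holds. For all $r\ge n$ and $t_0\ge1$, every algorithm in $\mathrm{ACO}_{gb,3opt}(r,t_0,\gamma)$, and every $\epsilon$ with $(\ln n)^{-1/8}\le\epsilon\le1$, the expected number of iterations until $f(\hat s)\le(1+\epsilon)f(s^*)$ is at most

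$$\frac{C\,n\,t_0}{\Delta}+r\cdot n^{Cn/r}\cdot(\ln n)^{C/\epsilon^7}.\tag{8}$$

*Proof:* Let the instance be typical. Consider a settled iteration in which $T=\hat s$ has $f(T)>(1+\epsilon)f(s^*)$. By (A) this tour is 3-optimal, so Proposition 5 provides $n/b^4$ ripe boxes.

Each ripe box defines a tour $T^{(M)}\ne T$ that differs from $T$ only inside the disc $D$ of that box. At most $CR^2$ boxes can therefore define the same tour. Distinct tours built by the first ant are disjoint events. By Propositions 7–9, the bound $M\le5b^3$, and (4), the iteration decreases $f(\hat s)$ by at least 1 with probability at least

$$\frac{n}{Cb^4R^2}\cdot r^{-1}n^{-Cn/r}R^{-Cb^3}\ \ge\ \pi:=\frac nr\,n^{-Cn/r}(\ln n)^{-C/\epsilon^7}.$$

Initially $f(\hat s)\le Cn$, so there are at most $Cn$ such decreases. The expected number of settled iterations before the target is reached is thus at most $Cn/\pi$.

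Tour lengths are multiples of $\Delta$, so $\hat s$ takes at most $Cn/\Delta$ values. By (C), the expected number of unsettled iterations is at most $Cnt_0/\Delta$. ∎

## IV. Discussion

### A. What does the theorem tell us?

The second term of (8) shows two opposing effects of the trail ratio. The factor $r$ comes from waiting for the one departure from $\hat s$ that is wanted. The factor $n^{Cn/r}$ comes from avoiding all other departures. Their product is smallest when $r$ is of order $n\ln n$, within a logarithmic factor of the value $2n$ used with local search in [15]. The estimate in [14], by contrast, is best for equal trails.

Local search is what keeps the accuracy out of the exponent of $n$ in our proof. If an ant had to build the improved tour itself, each departure from an available strong trail would cost a factor of order $1/r$. With DESCENT, one departure is enough for any $\epsilon$.

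The result has several limits.

- It concerns nearly optimal tours. It gives no bound for the exact optimum.
- It is an upper bound. We do not prove that restarting 3-opt without pheromone fails. This is close to a question left open by Frieze and Pegden [6], who showed that several construction heuristics are not asymptotically optimal unless $\mathcal P=\mathcal{NP}$.
- The constants are very large. The sequence of moves in Proposition 8 is a device of the proof, and we do not claim that it is common in practice.
- Iteration best updates, trail reinitialization, candidate lists of constant length, and truncated versions of 3-opt are not covered.

### B. Relationship to earlier results

The closest result for ACO is that of Kötzing et al. [8], which gives a constant factor on random instances without local search. Neumann et al. [13] showed on constructed problems that adding local search to ACO can either help or harm.

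The comparison of a tour with the optimum box by box, in Proposition 5, follows Karp [7] and Cohen-Addad and Mathieu [4]. In [4] a box is improved by one large exchange, and finding that exchange takes time $n^{\mathrm{poly}(1/\epsilon)}$. Propositions 7–9 replace it by one departure of an ant and a sequence of improving 3-opt moves.

Perturbing a local optimum and descending again is the principle of iterated local search [11]. Spending accumulated gain on unprofitable steps goes back to Lin and Kernighan [9]. In our construction the gain is stored in the tour itself, so that every single move is improving. We know of no earlier proof that ACO, or an iterated 3-opt search, reaches a factor $1+o(1)$ on these instances in polynomial time.

## V. ACO algorithms and convergence

We now verify (B) and (C) for the two algorithms considered in [14]. Both are run with $\alpha=1$, $\beta=2$, uniformly random starting cities, no candidate lists, and DESCENT as in (A). The evaporation rate $0<\rho<1$ and the number of ants $m$ are constants. The instance is typical.

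We use the following observation. Suppose that, for some $\tau>0$ and some constant $\theta$,

$$\text{trails off }\hat s\text{ lie in }[\tau,\theta\tau],\qquad\text{trails on }\hat s\text{ lie in }[r\tau/\theta,\ \theta r\tau].\tag{9}$$

Then the odds computed from the actual trails are at most $\theta^2\phi$. Hence the proportional rule satisfies (B) with $\gamma=\theta^2$.

A descent makes at most $O(n^{3/2}/\Delta)$ moves, and each can be selected in time $O(n^3)$. If $1/\Delta$ is polynomial in $n$, a polynomial number of iterations therefore takes polynomial time.

### A. $\mathcal{MAX}$–$\mathcal{MIN}$ Ant System

With the global best update, $\mathcal{MM}$AS multiplies all trails by $1-\rho$ and adds $1/f(\hat s)$ on $\hat s$. It keeps them between $\tau_{max}=1/(\rho f(\hat s))$ and $\tau_{min}=\tau_{max}/r$.

After $t_0=\lceil\rho^{-1}\ln r\rceil$ updates with the same $\hat s$, all trails off $\hat s$ equal $\tau_{min}$, and those on $\hat s$ are at least $(1-1/r)\tau_{max}$. Call the following iterations settled, until $\hat s$ changes. Then (9) holds with $\theta=2$, and (C) holds deterministically. Theorem 1 gives the next result.

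**Corollary 1:** With probability $1-o(1)$ over the instance, this version of $\mathcal{MM}$AS has the following properties.

(i) Let $r=n\ln n$ and $\Delta\ge(\ln n)^{-O(1)}$. For $(\ln n)^{-1/8}\le\epsilon\le1$, a factor $1+\epsilon$ is reached in $n(\ln n)^{O(1/\epsilon^7)}$ expected iterations. In particular, a factor $1+(\ln n)^{-1/8}$ is reached in $n^{1+o(1)}$ expected iterations.

(ii) Let $r=2n$ and $\Delta\ge n^{-O(1)}$. A factor $1+(\ln n)^{-1/8}$ is reached in polynomial expected time.

### B. Ant Colony System

ACS starts with all trails at $\tau_0=1/(nf(s'))$, where $s'$ is a nearest neighbor tour. With a constant probability $q_0<1$ an ant takes the edge of largest weight $\tau d^{-2}$. Otherwise it uses the proportional rule.

Each traversal of an edge replaces its trail $\tau$ by $(1-\xi)\tau+\xi\tau_0$, for a constant $0<\xi<1$. After each iteration, every trail $\tau$ on $\hat s$ is replaced by $(1-\rho)\tau+\rho/f(\hat s)$. Unused trails do not evaporate, so $t_0$ has to be bounded in expectation.

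**Corollary 2:** Let $\Delta\ge n^{-O(1)}$. With probability $1-o(1)$ over the instance, this version of ACS reaches a factor $1+(\ln n)^{-1/8}$ in polynomial expected time.

*Proof:* Put $r=nf(s')/f(s^*)$, so that $n\le r\le Cn^{3/2}$ and $r\tau_0=1/f(s^*)$. By (P6) and $f(\hat s)\le Cn$, all trails stay in $[\tau_0,r\tau_0]$. From the second iteration on, the trails on $\hat s$ are at least $(1-\xi)^m\rho/f(\hat s)$ throughout the iteration. This is a constant fraction of $r\tau_0$.

Call an edge *stale* if it is not in $\hat s$ and its trail exceeds $2\tau_0$. Call an iteration settled if it is not the first and begins without stale edges. Then (9) holds throughout a settled iteration for a constant $\theta$.

Let $\phi'\le\theta^2\phi$ be the actual odds against a step. If $\phi'<1$, the step has the largest weight, and its probability is at least $1/(1+\phi')$. Otherwise its probability is at least $(1-q_0)/(2\phi')$. So (B) holds with $\gamma=2\theta^2/(1-q_0)$.

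A stale edge $\{x,y\}$ belonged to an earlier best tour, so its length is at most $\Lambda$. By (P5), $Z(x)\le n(n\ln n)^2$. The first ant thus starts at $x$ and moves to $y$ with probability at least

$$\frac{1-q_0}{n\,r\,\Lambda^2Z(x)}\ge n^{-6}.$$

After $O(\ln n)$ traversals the edge is no longer stale. There are fewer than $n^2$ edges, and none becomes stale while $\hat s$ is unchanged. Hence (C) holds with $t_0=n^9$, and (8) is polynomial in $n$ for $\epsilon=(\ln n)^{-1/8}$. ∎

## VI. Conclusions

We have proved a time bound for a class of ACO algorithms that use the global best update and a random 3-opt descent, on uniformly random Euclidean instances with rounded distances. For the versions specified in Section V, $\mathcal{MM}$AS and ACS find asymptotically optimal tours in polynomial expected time. With trail ratio $n\ln n$ and inverse polylogarithmic resolution, $\mathcal{MM}$AS needs only $n^{1+o(1)}$ expected iterations.

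Two questions remain. One is whether the same guarantee holds with candidate lists of constant length. The other is whether independent restarts of 3-opt, without pheromone, need superpolynomial time to reach the same accuracy.
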